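# Private Isotonic Regression on Posets: Computational and Statistical Perspectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Isotonic regression fits a monotone function to labeled data on a partially ordered set (poset). For a poset of size $m$ and width $w$ and any Lipschitz loss, Ghazi, Kamath, Kumar and Manurangsi gave an $\varepsilon$-differentially private algorithm with excess risk $O(w\log m\,\log^2(\varepsilon n)/(\varepsilon n))$ on $n$ records. However, its running time is exponential in $w$, and the factor $\log^2(\varepsilon n)$ is absent from their lower bounds. In this paper, we give a polynomial-time algorithm with smaller excess risk, for every poset and every Lipschitz loss. It treats a monotone function like a stable matching, adds noise to utilities, and maximizes welfare with one minimum cut. We then determine the worst-case excess risk up to a constant factor. The squared logarithm is unavoidable, but it is added to $\log(m/w)$ instead of multiplying it.

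## 1 Introduction

Isotonic regression is a classical method for learning under order constraints (Ayer et al., 1955) and a standard tool for calibrating classifiers (Zadrozny and Elkan, 2002). With one feature its domain is totally ordered. With several features the domain is a poset, which usually has large width.

Ghazi et al. (2022) began the study of isotonic regression under differential privacy. Their algorithm is efficient on total orders. On a general poset it runs the exponential mechanism over as many as $m^w$ antichains. Their work leaves two questions open: can general posets be handled in polynomial time, and is the factor $\log^2(\varepsilon n)$ necessary?

In this paper, we approach these questions through an idea from matching markets. Hosseini and Zhang (2024) learn a utilitarian-optimal stable matching by passing noisy utilities to the algorithm of Irving et al. (1987). That algorithm represents stable matchings as closed sets of rotations and computes a minimum cut. A rotation's weight is a sum of *differences* of utilities, so errors telescope: the welfare error has one term per participant, however many rotations are used. We construct the same structure for monotone functions and add the noise deliberately.

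**Example 1.** Consider a chain of $h$ elements and outputs in $\{0,1\}$. A monotone function is a cutoff $c\in\{0,\dots,h\}$. Regard $c$ as the partner of a single agent, and the step from $c-1$ to $c$ as a rotation. Independent centered noise on the rotations forms a random walk, whose range has order $\sqrt h$. Now instead add an independent exponential variable $Z_c$ to the utility of each partner. The rotations receive noise $Z_c-Z_{c-1}$, and the range has order $\log h$. This still protects a record, because raising the winner's variable offsets that record against all competitors at once.

With real outputs, a record can affect the cutoffs at all output levels simultaneously. The main task is to protect every level while raising only a few noise variables.

**Our contributions.** Let
$$\Lambda=\log_2\frac{2m}{w},\qquad \lambda=\log_2\frac{2\min\{m,\varepsilon n\}}{w}.$$

| Result | Excess risk, multiplied by $\varepsilon n$ | Running time |
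|---|---|---|
| Ghazi et al. (2022) | $O(w\log m\,\log^2(\varepsilon n))$ | exponential in $w$ |
| Theorem 1 | $O(w(\Lambda+\lambda^{5/2}))$ | $\mathrm{poly}(m,n)$ |
| Theorem 2(i) | $O(w(\Lambda+\lambda^{2}))$ | exponential in $w$ |
| Theorem 2(ii) | $\Omega(\min\{\varepsilon n,\ w(\Lambda+\lambda^{2})\})$ | unrestricted |

Theorem 1 answers the first question and Theorem 2 answers the second. Neither upper bound requires convexity. The lower bound is a worst case over Lipschitz losses and over posets of the given size and width, and it includes total orders. For unbounded width, our polynomial-time bound can exceed the optimal rate by a factor $O(\sqrt\lambda)$.

### 1.1 Related Work

The closest work is that of Ghazi et al. (2022). Besides their upper bound, they proved a lower bound of order $(w+\log m)/(\varepsilon n)$ for every poset. They also showed that the product $w\log m$ is needed for some posets.

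Picard (1976) reduced maximum-weight closed sets to minimum cuts. Layered cut constructions for ordered labels appear in Ishikawa (2003), and Bach (2018) treated non-convex isotonic regression without privacy. Hazan et al. (2013) combined random unary perturbations with graph cuts for sampling. Dalirrooyfard et al. (2023) computed private minimum $s$–$t$ cuts by perturbing every vertex, with error linear in the number of vertices.

Several of our privacy tools are known. Translating exponential noise to preserve a maximizer follows Kalai and Vempala (2005) and Neel et al. (2019). Noise on dyadic intervals comes from Dwork et al. (2010) and Chan et al. (2011). Our preprocessing step is the private partition of Dwork et al. (2015). The lower bound uses packing (Hardt and Talwar, 2010) and a random background dataset, in the spirit of Bhaskara et al. (2012). What is new here is the design of the two feature systems in Lemmas 3 and 5, and the hard instance of Section 4.2.

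## 2 Preliminary

**Problem setup.** We are given a poset $X$ with $m$ elements. Its width $w$ is the size of its largest antichain. A dataset $D$ consists of $n$ records $(x_i,y_i)\in X\times[0,1]$. The loss $\ell(\theta,y)$ is $1$-Lipschitz in the prediction $\theta\in[0,1]$; another Lipschitz constant scales all bounds. Write
$$L_D(f)=\sum_{i=1}^n\ell(f(x_i),y_i).$$
An algorithm must output a monotone $f:X\to[0,1]$. Its *excess loss* is $L_D(f)-\min_gL_D(g)$, with the minimum over monotone $g$. Its *excess risk* is the excess loss divided by $n$, which is always at most $1$.

We assume $0<\varepsilon\le1$ and $\varepsilon n\ge2w$; for smaller $\varepsilon n$ the upper bounds are trivial. Running times count arithmetic operations on reals, loss evaluations and random draws.

**Privacy.** Two datasets are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
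$$\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]+\delta$$
for all neighbors $D,D'$ and events $S$. It is $\varepsilon$-DP if $\delta=0$ (Dwork et al., 2006). We use post-processing, adaptive composition, and group privacy. The last says that if $D,D'$ differ in $r$ records, then
$$\Pr[\mathcal A(D)\in S]\le e^{\varepsilon r}\big(\Pr[\mathcal A(D')\in S]+r\delta\big).\tag{1}$$

**Chains and cutoffs.** A poset of width $w$ can be partitioned into $w$ chains, in polynomial time by bipartite matching (Dilworth, 1950; Fulkerson, 1956).

Suppose a poset is partitioned into chains with at most $H-1$ elements each, where $H=2^k$ and $k\ge1$. Let $M=2^K\ge H$, and let $\mathcal F$ be the set of monotone functions with values in $\{0,1/M,\dots,(M-1)/M\}$. For a chain $C=(v_1<v_2<\cdots)$ and $t\in\{0,\dots,H\}$, the *cutoff* of $f\in\mathcal F$ is
$$c^C_f(t)=\big|\{i:f(v_i)<t/H\}\big|.$$
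We omit $C$ when it is clear. The cutoff is nondecreasing in $t$, and
$$c_f(t)\ge i\iff t>\lfloor Hf(v_i)\rfloor.\tag{2}$$

A *dyadic set* is a subset of $\{0,\dots,H-1\}$ of the form $\{j2^s,\dots,(j+1)2^s-1\}$. Each point lies in $k+1$ dyadic sets. Every interval of these integers contains a dyadic set with at least a quarter of its size. All exponential random variables below have mean $1$.

## 3 Learning in Polynomial Time

We first define the welfare of a monotone function and maximize it when utilities are known (Section 3.1). We then give the private algorithm (Section 3.2) and analyze it (Section 3.3).

### 3.1 Welfare-Optimal Monotone Function

Each pair $(C,t)$ with $0\le t<H$ acts as an agent whose partner is its cutoff. Each element also has a utility for its own value.

**Definition 3.1 (Welfare).** Given arbitrary real utilities $U_{C,t}(c)$ and $u_v(\theta)$, the welfare of $f\in\mathcal F$ is
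$$R(f)=\sum_{C,t}U_{C,t}\big(c_f^C(t)\big)+\sum_vu_v(f(v)).$$

> **Algorithm 1: Welfare-Optimal Algorithm**
>
> 1. Create a node $(v,j)$ for each element $v$ and each $1\le j<M$. Its predecessors are $(v',j)$ for $v'<v$, and $(v,j+1)$ if that node exists.
> 2. Give $(v,j)$ the weight $u_v((j-1)/M)-u_v(j/M)$.
> 3. If $j/M=t/H$ and $v$ is the $i$-th element of $C$, add $U_{C,t}(i)-U_{C,t}(i-1)$ to this weight.
> 4. Find a maximum-weight set that is closed under predecessors, and return the corresponding function.

**Computing a Welfare-Optimal Function.** The map $f\mapsto\{(v,j):f(v)<j/M\}$ is a bijection from $\mathcal F$ to the closed sets. A node plays the role of a rotation: it lowers one value by $1/M$. The weights telescope over $j$ in Step 2 and over $i$ in Step 3. Hence the weight of the closed set of $f$ is $R(f)$ minus a constant. A maximum-weight closed set is found with one minimum $s$–$t$ cut (Picard, 1976).

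### 3.2 Perturbed Welfare Algorithm

The noise is a random linear combination of features of $f$. We use two kinds.

- **Box features.** For each chain $C$ and each pair of dyadic sets $T,J$, let
$$\phi_{C,T,J}(f)=\tfrac1H\big|\{t\in T:c^C_f(t)\in J\}\big|.$$
- **Fine features.** For each element $v$, each $k\le l\le K$, and each interval $I=[j2^{-l},(j+1)2^{-l})\subseteq[0,1)$, let
$$\phi_{v,I}(f)=(l-k+1)^2\,2^{-l}\,\mathbf 1[f(v)\in I].$$

Write $\phi(f)$ for the vector of all features.

> **Algorithm 2: Perturbed Welfare Algorithm**
>
> *Anchor phase*
>
> 1. Partition $X$ into $w$ chains. Set $\gamma=4/\varepsilon$, and draw independent exponentials $Y_v,Y'_v$ for all $v$.
> 2. Scan each chain $C$ upward and divide it into segments. A segment starting at $s$ ends at the first $v$ that is the top of $C$ or satisfies
> $$\#\{\text{records on }s,\dots,v\}+\gamma Y_v\ \ge\ \gamma(1+\ln|C|)+\gamma Y'_s.$$
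> 3. Move each record to the last element of its segment, called its *anchor*. Let $\bar X$ be the subposet of anchors and $\bar D$ the new dataset.
>
> *Optimization phase*
>
> 4. Let $h=\lceil|\bar X|/w\rceil$. Split the chains of $\bar X$ into at most $2w$ chains of size at most $h$. Set $k=\lceil\log_2(h+1)\rceil$, $K=\max\{k,\lceil\log_2n\rceil\}$ and $\sigma=144k/\varepsilon$.
> 5. Draw a vector $Z$ of independent exponentials, one per feature. On $\bar X$, compute
> $$\hat f=\arg\max_{f\in\mathcal F}\ \big\{-L_{\bar D}(f)+\sigma\langle Z,\phi(f)\rangle\big\}.\tag{3}$$
> 6. Output $v\mapsto\max\{\hat f(v'):v'\in\bar X,\ v'\le v\}$, where the maximum of the empty set is $0$.

**Algorithm Description.** The anchor phase reduces the domain to expected size $O(\min\{m,\varepsilon n\})$. The objective in (3) is a welfare, with
$$U_{C,t}(c)=\frac\sigma H\sum_{T\ni t}\sum_{J\ni c}Z_{C,T,J}$$
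and with the loss and the fine features absorbed into $u_v$. Thus Algorithm 1 performs Step 5. The output of Step 6 is monotone and agrees with $\hat f$ on $\bar X$.

### 3.3 Analysis

Two quantities control the privacy and the accuracy of Step 5.

**Pinning Cost and Spread.** A feature map has *pinning cost* at most $\kappa$ if, for every $f\in\mathcal F$ and every element $v$, there is a vector $q\ge0$ with $\|q\|_1\le\kappa$ and
$$\langle q,\phi(f)-\phi(f')\rangle\ge|f(v)-f'(v)|\qquad\text{for all }f'\in\mathcal F.\tag{4}$$
Its *spread* is
$$\rho=\mathbb E\Big[\max_f\langle Z,\phi(f)\rangle-\min_f\langle Z,\phi(f)\rangle\Big].$$
The spread of a union of feature families is at most the sum of their spreads.

**Lemma 1.** *For a feature map with pinning cost $\kappa$ and spread $\rho$, the maximizer in (3) is $(2\kappa/\sigma)$-DP as a function of $\bar D$. Its expected loss exceeds the minimum over $\mathcal F$ by at most $\sigma\rho$.*

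*Proof.* By (4), $\phi$ is injective, so the maximizer is almost surely unique. Fix $f$. Let two datasets differ in a record located at $v$ in the first and at $v'$ in the second. For every $f'$, this replacement changes $L(f)-L(f')$ by at most
$$|f(v)-f'(v)|+|f(v')-f'(v')|.$$

Take vectors $q,q'$ from (4) for $(f,v)$ and $(f,v')$. If $f$ is the unique maximizer on the first dataset with noise $Z$, then it is the unique maximizer on the second with noise $Z+(q+q')/\sigma$. This translation multiplies the noise density by at least $e^{-2\kappa/\sigma}$, which proves privacy.

For any $g\in\mathcal F$, optimality gives $L_{\bar D}(\hat f)-L_{\bar D}(g)\le\sigma\langle Z,\phi(\hat f)-\phi(g)\rangle$. Taking expectations proves the second claim. ∎

The fine features handle small changes of $f(v)$.

**Lemma 2.** *For every $f$ and $v$, there is a vector $q\ge0$ on the fine features with $\|q\|_1\le4$ such that, for all $f'$,*
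$$\langle q,\phi(f)-\phi(f')\rangle\ge\min\{|f(v)-f'(v)|,\,2/H\}.$$
*The fine features of one chain have spread $O(k)$.*

*Proof.* For each $l$, put weight $2/(l-k+1)^2$ on the feature $\phi_{v,I}$ whose interval contains $f(v)$. The total weight is less than $4$. Scale $l$ contributes $2\cdot2^{-l}$ if it separates $f(v)$ from $f'(v)$, and zero otherwise.

Suppose the two values differ, and let $l\ge k$ be the first scale that separates them. If $l=k$, the contribution is $2/H$. If $l>k$, they share an interval at scale $l-1$, so their distance is less than $2\cdot2^{-l}$.

The features are nonnegative. By Lemma 9(i) in the appendix, the spread on one chain is at most
$$H\sum_{l\ge k}(l-k+1)^22^{-l}(1+l)=O(k).\qquad∎$$

To handle large changes, we cover a constant fraction of the cutoff curve, at every distance from $f(v)$, with only $O(k)$ boxes.

**Lemma 3.** *For every $f$ and $v$, there is a vector $q\ge0$ on the box features with $\|q\|_1\le32k$ such that, for all $f'$,*
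$$\langle q,\phi(f)-\phi(f')\rangle\ge\frac\Delta H,\qquad\text{where }\Delta=\big|\lfloor Hf(v)\rfloor-\lfloor Hf'(v)\rfloor\big|.$$
*The box features of one chain have spread at most $4(k+1)^{3/2}$.*

*Proof.* Let $v=v_i$ in its chain, and let $a=\lfloor Hf(v)\rfloor$. By (2), levels $t\le a$ have cutoffs in $\{0,\dots,i-1\}$, and levels $t>a$ have cutoffs in $\{i,\dots,H-1\}$. Split each of these two cutoff ranges into at most $k$ dyadic sets.

Define the *distance* of a level $t\in\{0,\dots,H-1\}$ as $a-t+1$ if $t\le a$, and as $t-a$ otherwise. On each of the two sides, group levels by the integer part of the binary logarithm of their distance. This gives at most $k+1$ intervals per side, which we call rings.

Refine the rings according to which dyadic set contains $c_f(t)$. Since $c_f$ is nondecreasing, each side is divided into at most $2k$ intervals. In each interval, choose a dyadic set $T$ with at least a quarter of its size. Pair it with the dyadic set $J$ that contains its cutoffs. Put weight $8$ on each of these at most $4k$ boxes. The sets $T$ are disjoint, so
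$$\langle q,\phi(f)-\phi(f')\rangle=\frac8H\,\big|\{t:\ t\in T\text{ and }c_{f'}(t)\notin J\text{ for a chosen box }(T,J)\}\big|.$$

By (2), on one side the levels at distances $1,\dots,\Delta$ have $c_f(t)$ and $c_{f'}(t)$ in opposite cutoff ranges. The rings entirely contained in these levels make up at least $\Delta/2$ of them. The chosen sets $T$ cover at least a quarter of each ring. The displayed quantity is therefore at least $\Delta/H$.

For the spread, the noise of $f$ is the average over $t$ of $N(t,c_f(t))$, where $N(t,c)=\sum_{T\ni t,\,J\ni c}Z_{C,T,J}$. For fixed $t$, these are $H$ sums, each of $(k+1)^2$ independent exponentials. Lemma 9(iii) with $s=1/(2\sqrt{k+1})$ gives
$$\mathbb E\big[\max_cN(t,c)-\min_cN(t,c)\big]\le2\Big(\frac{k\ln2}{s}+s(k+1)^2\Big)\le4(k+1)^{3/2}.$$
Averaging over $t$ completes the proof. ∎

The next lemma accounts for the anchor phase. Its proof is in Appendix A.1.

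**Lemma 4.** *The set $\bar X$ is $(\varepsilon/2)$-DP, and $\mathbb E|\bar X|\le2w+\varepsilon n/4$. Moreover, $G=\sup_f|L_D(f)-L_{\bar D}(f)|$, with the supremum over monotone $f:X\to[0,1]$, satisfies $\mathbb E\,G=O(w\Lambda/\varepsilon)$.*

We can now prove the first main result.

**Theorem 1.** *For every poset and every $1$-Lipschitz loss, Algorithm 2 is $\varepsilon$-DP, runs in time $\mathrm{poly}(m,n)$, and has expected excess risk*
$$O\!\left(\frac{w(\Lambda+\lambda^{5/2})}{\varepsilon n}\right).$$

*Proof.* Add the vectors from Lemmas 2 and 3. If $|f(v)-f'(v)|\le2/H$, the first gives (4). Otherwise $\Delta\ge2$ and $|f(v)-f'(v)|<(\Delta+1)/H$, so their sum gives (4). The pinning cost is thus at most $32k+4\le36k$.

Given the anchors, neighboring datasets remain neighbors after their records are moved. By Lemma 1, Step 5 is $(\varepsilon/2)$-DP. Composition with Lemma 4 proves privacy. The cut instance has $O(m(m+n))$ nodes and there are polynomially many features, which gives the running time.

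Rounding down to the grid costs at most $n/M\le1$ in total loss. The spread over at most $2w$ chains is $O(wk^{3/2})$. Conditional on the anchor phase, the expected excess loss is therefore at most
$$2G+1+\sigma\rho=2G+O(wk^{5/2}/\varepsilon).$$

Finally, $|\bar X|\ge w$ and $k=O(2+\ln(|\bar X|/w))$. For $1\le p\le3$, the function $(2+\ln y)^p$ is concave on $y\ge1$. Since $\mathbb E|\bar X|\le\min\{m,2\varepsilon n\}$, Jensen's inequality gives
$$\mathbb E\,k^p=O(\lambda^p).\tag{5}$$
Take $p=5/2$, apply Lemma 4, and divide by $n$. ∎

**Remark 1.** We have $\lambda^{5/2}\le\sqrt\Lambda\,\log_2^2(2\varepsilon n)$. Hence Theorem 1 improves the risk bound of Ghazi et al. (2022) even on total orders.

## 4 Learning at the Optimal Rate

We first replace the box features by a family with smaller spread (Section 4.1). We then construct a hard instance (Section 4.2) and show that the resulting rate is optimal (Section 4.3).

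### 4.1 Perturbed Span Algorithm

A *window* is an interval $T=[t_0,t_1]=[j2^s,(j+1)2^s]\subseteq[0,H]$ with $0\le s\le k$. The *span* $J_T(f)$ of $f$ on a chain is the smallest dyadic set containing both $c_f(t_0)$ and $c_f(t_1)$. For each chain $C$, window $T$ and dyadic set $J$, define the *span feature*
$$\phi_{C,T,J}(f)=\frac{t_1-t_0}{H}\,\mathbf 1[J_T(f)=J].$$

> **Algorithm 3: Perturbed Span Algorithm**
>
> Run Algorithm 2 with span features in place of box features, and solve (3) by dynamic programming.

**Algorithm Description.** The objective is no longer a welfare, because a span feature depends on two cutoffs. A state of the dynamic program consists of a window and the two sets $\{v:f(v)<t_0/H\}\subseteq\{v:f(v)<t_1/H\}$. These determine the span features of the window. The recursion enumerates the corresponding set at the midpoint. On a window of length one, the remaining objective is a sum of element utilities, and a minimum cut maximizes it as in Algorithm 1. There are at most $(m+1)^w$ downward-closed sets, so the running time is $(m+1)^{O(w)}\mathrm{poly}(n)$.

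### 4.2 A Hard Instance

The instance contains binary choices at $d$ scales. Every scale has the same total influence on the loss, and one record can vote at many scales.

**The Loss.** Enumerate all $1$-Lipschitz piecewise-linear functions on $[0,1]$ with rational breakpoints and rational values there. Let $\ell(\cdot,1/j)$ be the $j$-th function, and let $\ell(\cdot,y)=0$ for other labels. This one loss serves for all $m,w,n,\varepsilon$. From now on, we specify a record by its location and its function of $\theta$.

**The Chain.** Fix $d\ge1$. A *block* of depth $l\le d$ is indexed by a string $u=(b_1,\tau_1,\dots,b_l,\tau_l)$, where $b_i\in\{0,1\}$ and $\tau_i\in\{0,1,2\}$. Its *range* is
$$W_u=\Big[\sum_{i\le l}\tau_i3^{-i},\ \sum_{i\le l}\tau_i3^{-i}+3^{-l}\Big].$$
A block of depth $d$ is a single element, called a *leaf*. Any other block consists of six blocks and a *pivot* element $p_u$, in the order
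$$u00,\ u01,\ u02,\ p_u,\ u10,\ u11,\ u12.$$
The chain consists of an element $\bot$, the root block, and an element $\top$. It has at most $2\cdot6^d$ elements. We assign the range $W_u$ to $p_u$, and the range $[0,1]$ to $\bot$ and $\top$.

If $u$ has depth $l<d$, the three blocks $ub0,ub1,ub2$ form the *side* $e=ub$, of depth $l(e)=l+1$. Its *guards* $e^-$ and $e^+$ are the nearest elements below and above it among $\bot$, $\top$, and the pivots of $u$ and its ancestors. The range of each guard contains $W_u$. For a leaf $x$, let $S(x)$ be the set of sides whose middle block contains $x$.

Let $\alpha_u(\theta)$ be the length of the intersection of $[0,\theta]$ with the lowest third of $W_u$. Define $\beta_u(\theta)$ in the same way for the highest third, and put $\psi_u=\alpha_u-\beta_u$. This trapezoid is positive exactly on the interior of $W_u$, and it is constant on the middle third. For $e=ub$, we also write these functions as $\alpha_e,\beta_e,\psi_e$.

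**Definition 4.1 (Regular Function).** Let
$$\begin{aligned}\Pi(f)={}&f(\bot)+[1-f(\top)]+\sum_u\psi_u(f(p_u))\\&+\sum_x\sum_{e\in S(x)}\Big(\big[\alpha_e(f(e^+))-\alpha_e(f(x))\big]+\big[\beta_e(f(x))-\beta_e(f(e^-))\big]\Big).\end{aligned}$$
A monotone function is *regular* if its values are multiples of $3^{-d}$ and $\Pi(f)=0$.

For monotone $f$, each term on the first line and each bracket on the second is nonnegative. If $f$ takes values on this grid and is not regular, then $\Pi(f)\ge3^{-d}$.

**Example 2.** For $d=1$, the following functions are regular.

| | $\bot$ | $00$ | $01$ | $02$ | $p$ | $10$ | $11$ | $12$ | $\top$ |
|---|---|---|---|---|---|---|---|---|---|
| rises on side $0$ | $0$ | $0$ | $1/3$ | $2/3$ | $1$ | $1$ | $1$ | $1$ | $1$ |
| rises on side $1$ | $0$ | $0$ | $0$ | $0$ | $0$ | $0$ | $1/3$ | $2/3$ | $1$ |

At the middle leaf of a side, the trapezoid equals $1/3$ if the function rises on that side, and $0$ otherwise.

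**The Dataset.** For a leaf $x$ and $s\in\{-1,0,1\}^{S(x)}$, a *vote of type* $(x,s)$ is a record at $x$ with loss
$$-\sum_{e\in S(x)}s_e\psi_e(\theta).$$
Each trapezoid varies only on the outer thirds of its range, and the deeper ranges in this sum lie in its middle third. The loss is therefore $1$-Lipschitz. Its absolute value is at most $\sum_{l\ge1}3^{-l}=1/2$. We set $s_e=0$ for $e\notin S(x)$.

Fix an integer $r\ge1$. Independently, draw a uniform sign $\xi_e\in\{-1,1\}$ for each side and a uniform $N_{x,s}\in\{1,\dots,2^d\}$ for each type. The dataset has three parts.

1. *Background.* For each type $(x,s)$, include $rN_{x,s}$ votes of that type.
2. *Correction.* For each side $e$, let $B_e=(1+\xi_e)/2-\sum_{x,s}N_{x,s}s_e$. At a fixed leaf of its middle block, include $r|B_e|$ records with loss $-\mathrm{sign}(B_e)\psi_e$.
3. *Penalty.* Write $\Pi$ as the total loss of $O(d6^d)$ records, one per function evaluation in its definition. Include $3^dQ$ copies of each, where $Q=3r\cdot216^d$.

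There are at most $18^d$ types and $6^d$ sides. Reserve $r2^d$ fixed positions in the dataset for each type and $r(1+36^d)$ for each side, and fill unused positions with a fixed zero-loss record. The first two parts then occupy at most $Q$ positions. For $r\le d/\varepsilon$, the entire dataset has at most $C_0^d/\varepsilon$ records, for an absolute integer constant $C_0\ge12$.

### 4.3 Analysis

Span features have small spread because nested windows have nested spans.

**Lemma 5.** *For every $f$ and $v$, there is a vector $q\ge0$ on the span features with $\|q\|_1\le8(k+1)$ such that, for all $f'$,*
$$\langle q,\phi(f)-\phi(f')\rangle\ge\frac\Delta H\,\mathbf 1[\Delta\ge2],$$
*with $\Delta$ as in Lemma 3. The span features of one chain have spread at most $7k$.*

*Proof.* Let $a=\lfloor Hf(v)\rfloor$. For each window length, take the last window with $t_1\le a$ and the first with $t_0\ge a+1$, when they exist. For each such window $T$, put weight $4$ on the feature $(T,J_T(f))$. Every term in the inner product is nonnegative.

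Suppose $\Delta\ge2$, and choose a power of two $g$ with $\Delta/4<g\le\Delta/2$. Let $a'=\lfloor Hf'(v)\rfloor$. If $a'<a$, the lower chosen window of length $g$ lies in $[a'+1,a]$. If $a'>a$, the upper one lies in $[a+1,a']$. In either case, (2) shows that $[c_f(t_0),c_f(t_1)]$ and $[c_{f'}(t_0),c_{f'}(t_1)]$ are disjoint.

Two intervals with the same smallest dyadic superset must intersect: that set is a singleton, or both intervals contain its two middle points. Hence $J_T(f)\ne J_T(f')$, and this window contributes $4g/H\ge\Delta/H$.

For the spread, write the noise of $f$ as an average over the $H$ unit windows. The term for one unit window is $\sum_{j=0}^kZ_{C,T_j,J_j}$, where $T_0\supset\cdots\supset T_k$ are the windows containing it and $J_j=J_{T_j}(f)$. Monotonicity of the cutoff gives $J_0\supseteq\cdots\supseteq J_k$.

Such a sequence is determined by a point of $J_k$ and the nonincreasing sequence of sizes. There are at most $2^k\binom{2k+1}{k}\le8^k$ possibilities. By Lemma 9(ii), the expected maximum of the term is at most $2(4k+1)\ln2\le7k$. The noise is nonnegative, so this bounds the spread. ∎

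We turn to the lower bound. A regular function encodes a tree of binary choices.

**Lemma 6.** *For every regular $f$, there are numbers $\chi_e(f)\in\{0,1\}$ such that*
$$\psi_e(f(x))=3^{-l(e)}\chi_e(f)\qquad\text{whenever }e\in S(x).\tag{6}$$
*Call a side active if $\chi_e(f)=1$. Call the root, and the three blocks of any active side, active blocks. Then each active non-leaf block has exactly one active side, and every other block has none. Conversely, every selection of sides with this property arises from a regular function.*

*Proof.* Since $\Pi(f)=0$, the value of a guard $g$ is outside the interior of its range. Set $\eta(g)=1$ if it is at least the upper endpoint, and $\eta(g)=0$ otherwise. In particular, $\eta(\bot)=0$ and $\eta(\top)=1$.

For $e=ub$, both guard ranges contain $W_u$, so monotonicity gives $\eta(e^-)\le\eta(e^+)$. Define $\chi_e=\eta(e^+)-\eta(e^-)$. The brackets in $\Pi$ vanish, so
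$$\alpha_e(f(x))=3^{-l(e)}\eta(e^+),\qquad\beta_e(f(x))=3^{-l(e)}\eta(e^-).$$
This proves (6). The two sides of a block $u$ share the guard $p_u$. By telescoping, $\chi_{u0}+\chi_{u1}$ equals $1$ at the root, and equals $\chi_e$ when $u$ is one of the three blocks of $e$.

For the converse, set $f(\bot)=0$ and $f(\top)=1$, and recurse on the selected blocks.

- If $u$ selects side $0$, assign the upper endpoint of $W_u$ to $p_u$ and all of side $1$.
- If $u$ selects side $1$, assign the lower endpoint of $W_u$ to $p_u$ and all of side $0$.
- A selected leaf receives the lower endpoint of its range.

The result is monotone and takes values on the grid. No pivot has a value in the interior of its own range.

It remains to check the brackets for $e=ub\in S(x)$. If $e$ is selected, then $f(x)$ is in the middle third of $W_u$, while $f(e^-)\le\min W_u$ and $f(e^+)\ge\max W_u$. Both brackets vanish, and $\chi_e=1$. Otherwise, $e$ is contained in a side that was assigned a constant value. Then $f(e^-),f(x),f(e^+)$ are all at least $\max W_u$, or all at most $\min W_u$. Again both brackets vanish, and $\chi_e=0$. ∎

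The next lemma shows that a private algorithm cannot make these choices well.

**Lemma 7.** *Let $d\ge1000$ and $C_0^d\le\min\{m,\varepsilon n\}/w$. Let $X$ consist of $w$ mutually incomparable chains, each of size at least $\lfloor m/w\rfloor$. Every $(\varepsilon,\delta)$-DP algorithm with $\delta\le1/n$ has expected excess loss $\Omega(wd^2/\varepsilon)$ on some dataset.*

*Proof.* Set $r=\lfloor d/(1000\varepsilon)\rfloor\ge d/(2000\varepsilon)$. Place an independent copy of the instance on each chain, and pad with zero-loss records to size $n$. Excess losses add across chains. We analyze one chain and treat the other data as internal randomness of the algorithm.

*Reduction to regular outputs.* Replace the output $f$ by $3^{-d}\lfloor3^df+\omega\rfloor$, for one uniform $\omega\in[0,1)$. This preserves monotonicity. It also preserves the expected loss, because all losses used are linear between grid points.

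A grid function that is not regular has loss at least $Q-Q/2$, while every regular function has loss at most $Q/2$. We may therefore replace any non-regular output by a fixed regular function. Both changes are post-processing. Call the result $\hat f$.

*The loss of a regular function.* The correction records make the total vote on $e$ equal to $r(1+\xi_e)/2$. There are $3^{l-1}$ active sides of depth $l$. By (6),
$$L_D(f)=-\frac r2\Big(\frac d3+V(f)\Big),\qquad V(f)=\sum_e3^{-l(e)}\xi_e\chi_e(f).\tag{7}$$
Let $f^*$ select a side with the larger sign in each active block, working from the root. The signs of a block's two sides are independent of whether the block is active, and their maximum has mean $1/2$. Hence
$$\mathbb E\,V(f^*)=d/6.\tag{8}$$

For each $\tau\in\{0,1,2\}^d$, exactly one leaf with ternary digits $\tau$ is active; call it $x(f,\tau)$. For uniform $\tau$, an active side $e$ belongs to $S(x(f,\tau))$ with probability $3^{-l(e)}$. Writing $\Xi_x=\sum_{e\in S(x)}\xi_e$, we obtain
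$$V(f)=\mathbb E_\tau\,\Xi_{x(f,\tau)}.\tag{9}$$

*Changing all signs in $S(x)$.* Fix a leaf $x$, and let $A_x$ be the event that it is active in $\hat f$. Suppose $\xi$ and $\xi'$ differ only on $S(x)$, and put $s=(\xi'-\xi)/2$.

Changing $\xi$ to $\xi'$ and increasing $N_{x,s}$ by one leaves every $B_e$ unchanged. It therefore changes only $r$ records. The increase is possible unless $N_{x,s}=2^d$, which has probability $2^{-d}$. By (1),
$$\Pr[A_x\mid\xi]\le e^{\varepsilon r}\big(\Pr[A_x\mid\xi']+r\delta\big)+2^{-d}.\tag{10}$$

Now obtain $\xi'$ from $\xi$ by redrawing the signs in $S(x)$. Then $\xi'$ has the same distribution as $\xi$ and is independent of $\Xi_x$. Also, $\mathbb E\,e^{\Xi_x/12}\le\cosh(1/12)^d\le e^{d/288}$. Multiplying (10) by $e^{\Xi_x/12}$ and taking expectations gives
$$\mathbb E\big[e^{\Xi_x/12}\mathbf 1_{A_x}\big]\le e^{d/288}\Big(e^{\varepsilon r}\big(\Pr[A_x]+r\delta\big)+2^{-d}\Big).$$

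Fix $\tau$ and sum over the $2^d$ leaves with these digits. Their events $A_x$ partition the probability space. Moreover, $2^dr\delta\le1$, since $n\ge r2^d$. Therefore
$$\mathbb E\exp\big(\Xi_{x(\hat f,\tau)}/12\big)\le3e^{\varepsilon r+d/288}.$$
Jensen's inequality and (9) yield
$$\mathbb E\,V(\hat f)\le12(\ln3+\varepsilon r)+\frac d{24}\le\frac d{12},$$
where we used $d\ge1000$ and $\varepsilon r\le d/1000$.

By (7) and (8), the expected excess loss on this chain is at least $rd/24$. Summing over chains and fixing a dataset that attains the average completes the proof. ∎

The remaining term follows from a standard packing argument, as in Ghazi et al. (2022). Appendix A.2 proves the form that we need.

**Lemma 8.** *On $w$ mutually incomparable chains, each of size at least $\lfloor m/w\rfloor$, every $\varepsilon$-DP algorithm has expected excess loss $\Omega(\min\{n,w\Lambda/\varepsilon\})$ on some dataset.*

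These lemmas determine the optimal rate.

**Theorem 2.** *Let $1\le w\le m$, $0<\varepsilon\le1$ and $\varepsilon n\ge2w$.*

*(i) For every poset of size $m$ and width $w$ and every $1$-Lipschitz loss, Algorithm 3 is $\varepsilon$-DP and has expected excess risk*
$$O\!\left(\min\Big\{1,\ \frac{w(\Lambda+\lambda^2)}{\varepsilon n}\Big\}\right).$$

*(ii) For the loss of Section 4.2, there is a poset of size $m$ and width $w$ on which every $\varepsilon$-DP algorithm has, on some dataset, expected excess risk*
$$\Omega\!\left(\min\Big\{1,\ \frac{w(\Lambda+\lambda^2)}{\varepsilon n}\Big\}\right).$$

*Proof.* For (i), combine Lemmas 2 and 5 as in the proof of Theorem 1. The pinning cost is at most $8k+12\le36k$, so privacy follows as before. The spread is $O(wk)$. The conditional expected excess loss is thus $2G+O(wk^2/\varepsilon)$. Apply Lemma 4 and (5) with $p=2$.

For (ii), take $w$ mutually incomparable chains whose sizes differ by at most one, and let $d=\lfloor(\lambda-1)/\log_2C_0\rfloor$. If $d\ge1000$, take the larger of the bounds in Lemmas 7 and 8. Otherwise $\lambda^2=O(1)=O(\Lambda)$, and Lemma 8 suffices. ∎

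**Remark 2.** The optimal worst-case rate is attained in polynomial time when $w$ is constant, by Algorithm 3, and when $\Lambda\ge\lambda^{5/2}$, by Algorithm 2.

**Remark 3.** By Lemma 7, the squared logarithm remains necessary under $(\varepsilon,1/n)$-DP.

## 5 Concluding Remarks

We showed that private isotonic regression can be solved in polynomial time on every poset, and we determined its worst-case excess risk for Lipschitz losses. Both upper bounds come from the product of two properties of a feature map, its pinning cost and its spread.

Our results have three limitations. First, we do not remove the factor $\sqrt\lambda$ between the polynomial-time bound and the optimal rate for unbounded width. Second, the lower bound uses a non-convex loss, so it does not show that the term $\lambda^2$ is needed for convex losses. Lastly, the rate is a worst case over posets of a given size and width, and particular posets may admit smaller risk.

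## A Additional Proofs and Technical Lemmas

**Lemma 9 (Maxima of Exponential Sums).** *Let each of $S_1,\dots,S_N$ be a sum of $g$ independent exponentials. The sums may depend on one another.*

*(i) If $g=1$, then $\mathbb E\max_iS_i\le1+\ln N$.*

*(ii) For every $g$, $\mathbb E\max_iS_i\le2\ln N+2g\ln2$.*

*(iii) For $0<s\le1/2$, $\mathbb E[\max_iS_i-\min_iS_i]\le2\big((\ln N)/s+sg\big)$.*

*Proof.* For (i), integrate the bound $\Pr[\max_iS_i>z]\le\min\{1,Ne^{-z}\}$ over $z\ge0$.

For the other parts, use $\mathbb E\max_iY_i\le s^{-1}\ln\sum_i\mathbb E\,e^{sY_i}$. An exponential $Z$ satisfies $\mathbb E\,e^{Z/2}=2$, which gives (ii). For $|s|\le1/2$, it satisfies $\mathbb E\,e^{s(Z-1)}=e^{-s}/(1-s)\le e^{s^2}$. Applying this to $S_i-g$ and to $g-S_i$ gives (iii). ∎

### A.1 The Proof of Lemma 4

*Privacy.* Fix a possible set of anchors. It is produced exactly when, in every segment, the test fails before the last element and passes at the last element. No test is needed at the top of a chain. Different segments involve different noise variables.

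Add a record to the segment that starts at $s$. Every count in this segment rises by at most one, and its last count rises by exactly one. Increasing $Y'_s$ by $1/\gamma$ preserves all test outcomes.

If a record is removed instead, failed tests still fail. Increasing $Y_v$ by $1/\gamma$ at the last element $v$ preserves the passed test.

Each translation multiplies the density by $e^{-1/\gamma}$. A replacement is a removal followed by an addition, so the privacy parameter is $2/\gamma=\varepsilon/2$.

*Number of anchors.* At most $n/\gamma$ segments contain $\gamma$ or more records. Any other segment ends at the top of its chain $C$, or at an element with $Y_v>\ln|C|$. The expected number of elements of the latter kind is one per chain. Hence $\mathbb E|\bar X|\le2w+n/\gamma$.

*Change in loss.* In a segment with at least two elements, the test failed at the next-to-last element. The number of records moved within any segment of $C$ is therefore at most
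$$G_C=\gamma(1+\ln|C|)+\gamma\max_{s\in C}Y'_s.$$
For monotone $f$, moving a record changes its loss by at most the increase of $f$ across its segment. These increases sum to at most $1$ along a chain, so $G\le\sum_CG_C$. By Lemma 9(i) and concavity of the logarithm,
$$\mathbb E\,G\le2\gamma\sum_C(1+\ln|C|)\le2\gamma w\big(1+\ln(m/w)\big)=O(w\Lambda/\varepsilon).\qquad∎$$

### A.2 The Proof of Lemma 8

Let $h=\lfloor m/w\rfloor$ and
$$r=\min\big\{\lceil\ln(h+1)/(2\varepsilon)\rceil,\ \lfloor n/(2w)\rfloor\big\}\ge1.$$
On each chain, fix elements $v_1<\cdots<v_h$, and draw $c$ independently and uniformly from $\{0,\dots,h\}$. If $c\ge1$, place $r$ records with loss $\theta$ at $v_c$. If $c<h$, place $r$ records with loss $1-\theta$ at $v_{c+1}$. Reserve $2r$ positions per chain, and fill all unused positions with a fixed zero-loss record. The optimal loss is zero.

For the output $f$, let $\hat c=|\{i:f(v_i)<1/2\}|$. If $\hat c\ne c$, the loss on this chain is at least $r/2$.

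Let $\pi_j=\Pr[\hat c=j\mid c=j]$. Changing $c$ changes at most $2r$ records, so (1) gives
$$1\ge\pi_j+e^{-2\varepsilon r}\sum_{j'\ne j}\pi_{j'}.$$
Averaging over $j$ yields $\Pr[\hat c=c]\le(1+he^{-2\varepsilon r})^{-1}$. Since $2\varepsilon r\le\ln(h+1)+2$, we have $he^{-2\varepsilon r}\ge1/(2e^2)$, and therefore $\Pr[\hat c\ne c]\ge1/16$.

The expected excess loss over all chains is at least $wr/32$. Finally, $\log_2(h+1)\ge\Lambda/2$ and $\lfloor n/(2w)\rfloor\ge n/(4w)$, so this quantity is $\Omega(\min\{n,w\Lambda/\varepsilon\})$. ∎
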